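# The gain curves of adaptive robust stable routing

Claude

*Autonomous unpublished manuscript*

**Abstract**—A traffic demand polytope can be cut by a hyperplane of a given direction, with one routing on each side and a common reservation vector. We ask what the saving over a single routing can look like as a function of the position of the hyperplane. For directed networks with rational data and no capacity limits we give a complete answer. With the position scaled to $[0,1]$, the possible gain curves are exactly the continuous, nonnegative, piecewise rational functions with rational coefficients that vanish at both ends. All of them occur already when the polytope is a segment. For a segment we also prove that it is NP-complete to decide whether any position gives a positive gain. When the number of parallel hyperplanes is part of the input, the decision problem becomes complete for the existential theory of the reals. If capacities are also present, the cost has no constant-factor polynomial-time approximation unless P = NP.

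## I. INTRODUCTION

Traffic in a backbone network changes over time, while capacity has to be reserved in advance. In the polyhedral model the reservation must support every matrix of a polytope. The cheapest solution with one fixed routing can be found in polynomial time [2]. Letting the routing depend freely on the matrix may be cheaper, but leads to a hard problem [3].

An intermediate approach, proposed by Ben-Ameur [4], divides the polytope and gives each part its own routing. Related schemes are studied in [6], [7]. Żotkiewicz and Ben-Ameur [1], [5] consider a hyperplane whose direction is given, for instance by time or by the volume of one demand. Its position is a threshold to be optimized, and both routings use the same reservation.

If commodities cannot share capacity, the cost is convex in the threshold between consecutive extreme points of the polytope. This gives a polynomial algorithm when these points are listed [1, Corollary 5.8 and Proposition 5.9]. With sharing, [1] offers a double binary search with no polynomial bound. No property that could replace convexity is given there.

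The approach is a case of finite adaptability, which is NP-hard for two pieces when the dimension of the uncertainty is unbounded [8]. Low-dimensional uncertainty is usually counted among the easy cases [9]. Polynomial algorithms are known if a segment of uncertainty affects only the right-hand sides [10, Proposition 1.3]. They are also known if the number of pieces and the dimensions of the uncertainty and of the decisions are all fixed [11]. We know of no earlier hardness result for the problem of [1] with a given direction.

In this paper we ask *which functions of the threshold can occur as the gain* when capacity is shared. We characterize these functions for directed networks with rational data and no capacity limits. Every such function arises when traffic moves linearly from one 0/1 matrix to another and the only question is when to switch. The same construction shows that it is NP-complete to decide whether a switch helps at all. It also shows that the case of many parallel hyperplanes, mentioned in the conclusions of [1], is ∃R-complete. Here ∃R is the class of problems reducible in polynomial time to the solvability of polynomial inequalities over the reals.

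Some ingredients are classical. Linear programs were encoded by multicommodity flows in [12], and we express disjunctions as in [13]. Deriving NP-hardness from a polytope that touches a parabola goes back to [14], [15], and our recursion for the parabola is a variant of the sawtooth expansion in [16]. Theorem 6.2 is in the spirit of Mnëv's universality theorem [17]. The new mechanism is that two routings meeting at a threshold can multiply a flow value by that threshold.

Section II gives the notation and Section III the network construction. Gain curves are characterized in Section IV, and NP-completeness is proved in Section V. Section VI treats many hyperplanes, and Section VII concludes.

## II. NOTATION AND PROBLEM FORMULATIONS

We consider a directed graph $(V,A)$ with costs $w_a\ge0$, capacities $c_a\le\infty$, and a polytope $D$ of nonnegative traffic matrices. All data are rational. An instance is *uncapacitated* if every $c_a$ is infinite.

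A *commodity* is a pair of nodes whose demand is not identically zero on $D$. Each commodity has at least one path. A routing $x$ splits every commodity among its paths in fixed proportions. We denote by $\operatorname{load}_a(x,t)$ the resulting flow on arc $a$ under matrix $t$, and we write $r_+=\max(r,0)$.

### A. Identical-Reservation-Problem

Let the direction $\alpha$ be nonconstant on $D$. Rescale $\alpha\cdot t$ affinely to a function $s(t)$ with range $[0,1]$. Given $k$ thresholds $\beta=(\beta_1,\dots,\beta_k)$ with $0=\beta_0\le\beta_1\le\dots\le\beta_{k+1}=1$, put $I_j=[\beta_j,\beta_{j+1}]$. We choose routings $x^0,\dots,x^k$ and one reservation vector $f$ as follows.

Minimize:
$$w(\beta)=\sum_{a\in A}w_af_a$$
Subject to:
$$\operatorname{load}_a(x^j,t)\le f_a\le c_a\qquad \forall a\in A,\quad\forall j,\quad\forall t\in D\text{ with }s(t)\in I_j .$$

Identical-Reservation-Problem asks for $\min_\beta w(\beta)$. Let $w^{RR}$ be the optimal cost with a single routing. For $k=1$ the *gain curve* is
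$$\Gamma(\beta)=w^{RR}-w(\beta),\qquad 0\le\beta\le1 .$$
One routing can be used on both sides, and at $\beta=0$ or $\beta=1$ one side is all of $D$. Hence $\Gamma\ge0$ and $\Gamma(0)=\Gamma(1)=0$.

If $D$ is a segment, its points are $(1-s)t^0+st^1$ and we call $s$ the *time*. All directions then give the same partitions. We call an instance *elementary* if:

- it is uncapacitated and acyclic, with costs in $\{0,1\}$;
- $D$ is a segment joining two 0/1 matrices;
- every commodity has at most two paths.

### B. Test-Problem

The following auxiliary problem has variables $z\in[0,1]^n$. Those indexed by a set $J$ are *shared*, and the others are *private*. A *test* is a function
$$Q(z,s)=(1-s)Q(z,0)+sQ(z,1),$$
where $Q(\cdot,0)$ and $Q(\cdot,1)$ are affine with integer coefficients. Its *length* is the sum of the absolute values of these coefficients, constant terms included.

A *plan* is a sequence $z^0,\dots,z^k\in[0,1]^n$ whose members agree on $J$. The *value* of $Q$ under a plan is $\max_j\max_{s\in I_j}Q(z^j,s)$. The plan *passes* $Q$ if this value is at most zero. For a given list of tests, $F(\beta)$ denotes the minimum, over all plans, of the sum of their values.

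A test is *anchored* if $Q(\cdot,0)$ or $Q(\cdot,1)$ is nonnegative on the whole cube. Its value is then never negative. An affine inequality $\ell(z)\le0$ can be imposed on every $z^j$ by the two anchored tests $s\ell(z)$ and $(1-s)\ell(z)$. An equation is treated as two inequalities.

## III. FROM TESTS TO NETWORKS

Consider $n\ge1$ variables and $R$ tests of total length at most $L$, where $L\ge1$ is an integer. We build a network whose commodities have demand $s$, $1-s$ or $1$. Each commodity has its own source, with no entering arcs, and its own sink, with no leaving arcs. Arcs have cost zero unless stated otherwise.

### A. The construction

*Variables.* For variable $i$ take two disjoint arcs $e_i^+,e_i^-$ of cost $2L$. Take a commodity $U_i$ of demand $s$ and a commodity $V_i$ of demand $1-s$. If $i$ is private, take also a commodity $H_i$ of demand $1$. Join the source of each of these commodities to the tails of both arcs. From each of the two heads, lead a separate path, called a *rail*, to its sink.

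Let $u_i$ and $v_i$ be the fractions of $U_i$ and $V_i$ on $e_i^+$. Let $h_i$ be the fraction of $H_i$ on $e_i^-$. The load of $e_i^+$ is
$$su_i+(1-s)v_i\quad(i\in J),\qquad su_i+(1-s)v_i+1-h_i\quad(i\notin J).\tag{1}$$
The loads of $e_i^+$ and $e_i^-$ add up to $1$ in the first case and to $2$ in the second.

*Meters.* For a test $Q$ put $\tilde Q(u,v,s)=(1-s)Q(v,0)+sQ(u,1)$. Using $-y=(1-y)-1$, we can write $\tilde Q+L$ as a sum of $O(L)$ terms, each equal to one of
$$s,\quad 1-s,\quad su_i,\quad s(1-u_i),\quad (1-s)v_i,\quad(1-s)(1-v_i).$$
Add an isolated arc $m_Q$ of cost 1, the *meter* of $Q$. For each term $s$ or $1-s$, add a commodity with that demand whose only path crosses $m_Q$.

*Taps.* Every other term has the form $\delta(s)\lambda$ with $\delta(s)\in\{s,1-s\}$, and is the flow on some rail. For each such term insert into that rail a new arc $e$ of cost 1, called a *tap*. Separate it by zero-cost arcs from the other taps and from the ends of the rail. Then add two commodities:

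- One has demand $1-\delta(s)$. Its source is joined to the tail of $e$, and the head of $e$ is joined to its sink.
- The other has demand $\delta(s)$ and is attached in the same way to both $e$ and $m_Q$.

If the second commodity sends a fraction $y$ through the meter, it contributes $\delta(s)y$ there, and the load of $e$ is
$$1+\delta(s)(\lambda-y).\tag{2}$$

The network is acyclic. A meter is entered only from sources and left only towards sinks, and flow that enters a rail can only continue along it or go to a sink. Hence each commodity has just the one or two paths described. Replacing each $e_i^\pm$ by a path of $2L$ arcs of cost 1 makes the instance elementary.

### B. The cost

**Lemma 3.1:** The instance is constructed in time polynomial in $n$, $R$ and $L$, together with an integer $C$ such that:

(a) for $k=1$, we have $w(\beta)=C+F(\beta)$ for all $\beta\in[0,1]$;

(b) for any $k$, if all tests are anchored, then $w(\beta)\ge C$, with equality if and only if some plan passes all tests.

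*Proof:* Fix $k+1$ routings and let $f_a$ be the largest load of $a$. Let $\Delta_i$ be the difference between the maximum and the minimum of (1) over all $j$ and $s\in I_j$. The reservations of $e_i^+$ and $e_i^-$ add up to $1+\Delta_i$ for shared $i$, and to $2+\Delta_i$ for private $i$. In routing $j$ the function (1) has slope $u_i^j-v_i^j$, so
$$|I_j|\,|u_i^j-v_i^j|\le\Delta_i.\tag{3}$$

Every tap has $f_e\ge1$, because $\delta$ vanishes at time 0 or 1. By (2) we always have $\delta y\ge\delta\lambda-(f_e-1)$. Therefore
$$f_{m_Q}+\sum_{e\text{ tap of }Q}(f_e-1)\ \ge\ L+\max_{j,\,s\in I_j}\tilde Q(u^j,v^j,s),$$
with equality if $y=\lambda$ for all taps and routings. Let $C$ be $2L(2n-|J|)+RL$ plus the number of taps. We obtain
$$w(\beta)=C+\min_{u,v,h}\Big(\sum_Q\max_{j,\,s\in I_j}\tilde Q(u^j,v^j,s)+2L\sum_i\Delta_i\Big).\tag{4}$$
Given a plan, take $u_i^j=v_i^j=h_i^j=z_i^j$. Then all $\Delta_i$ vanish, which shows that $w\le C+F$.

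For (a), take any $u,v,h$. Define a plan by $z^0=v^0$, by $z_i^1=u_i^1$ for private $i$, and by $z_i^1=v_i^0$ for shared $i$. For $s\in I_0$, (3) gives $s|u_i^0-z_i^0|\le\Delta_i$.

We also have $|u_i^1-z_i^1|\le\Delta_i$, since for shared $i$ the numbers $v_i^0$ and $u_i^1$ are the values of (1) at times 0 and 1. Together with (3), this gives $(1-s)|v_i^1-z_i^1|\le2\Delta_i$ for $s\in I_1$.

Replacing each $\tilde Q(u^j,v^j,s)$ by $Q(z^j,s)$ thus changes the first sum in (4) by at most $2L\max_i\Delta_i$. Hence $w\ge C+F$.

For (b), every term in (4) is nonnegative, so $w\ge C$. A plan passing all tests gives equality. Conversely, if $w(\beta)=C$, then all terms vanish at an optimum. For $|I_j|>0$, (3) allows us to put $z^j=u^j=v^j$, and these vectors agree on $J$ by (1). An interval of length zero lies in an interval of positive length, whose vector we copy. The resulting plan passes all tests. ∎

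## IV. GAIN CURVES

In this section $k=1$ and $\omega(\beta)=\min(\beta,1-\beta)$. We first show how the two routings can evaluate polynomials in their threshold.

**Lemma 4.1:** Let $\ell_0,\dots,\ell_m$ be homogeneous linear forms in $y\in\mathbb R^n$ whose coefficients are integer polynomials in $\beta$. There is an elementary instance with
$$\Gamma(\beta)=\omega(\beta)\max_{y\in[0,1]^n}\Big(\ell_0(y,\beta)-\sum_{r=1}^m\ell_r(y,\beta)_+\Big).\tag{5}$$
It is constructed in time polynomial in $n$, $m$, the largest degree $d$, and the sum $K$ of the absolute values of all integer coefficients.

*Proof:* Introduce shared variables $y_{i,b}$ for $0\le b\le d$. Let $\ell'_r$ be the form obtained from $\ell_r$ by writing $y_{i,b}$ for $\beta^by_i$. Put
$$E=\sum_i\sum_{b<d}|y_{i,b+1}-\beta y_{i,b}|,\qquad \Phi=-\ell_0'+\sum_{r\ge1}(\ell_r')_++KE .$$
Replacing every $y_{i,b}$ by $\beta^by_{i,0}$ moves each variable by at most $E$ and makes $E$ zero, so it does not increase $\Phi$. By homogeneity, the minimum of $\Phi$ with all variables in $[0,\omega(\beta)]$ is minus the right-hand side of (5). We construct tests for which $F(\beta)$ is this minimum.

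Give every shared variable $y$ two private companions $y^-$ and $y^+$. The *working tests* are $-\ell_0'$, the tests $s\ell_r'$ for $r\ge1$, and, for $b<d$,
$$K(s\,y_{i,b}^--y_{i,b+1}^-),\qquad K(y_{i,b+1}^+-s\,y_{i,b}^+).\tag{6}$$
The *guards* are, for every shared variable $y$, the six anchored tests
$$y^+-s,\quad y^--(1-s),\quad \pm s(y-y^--y^+),\quad\pm(1-s)(y-y^--y^+).$$

Call a plan *regular* if every shared $y$ lies in $[0,\omega(\beta)]$, and $(y^-,y^+)$ equals $(y,0)$ in $z^0$ and $(0,y)$ in $z^1$. Under a regular plan all guards have value zero. The tests (6) have values $K(\beta y_{i,b}-y_{i,b+1})_+$ and $K(y_{i,b+1}-\beta y_{i,b})_+$. Thus the working tests have total value $\Phi$.

Now take any plan, and let $\eta$ be the total value of its guards. Evaluating the guards at $s=0$ and $s=\beta$ shows that in $z^0$
$$y^+\le\eta,\qquad|y-y^-|\le2\eta,\qquad y\le1-\beta+3\eta .$$
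Symmetrically, in $z^1$ we have $y^-\le\eta$, $|y-y^+|\le2\eta$ and $y\le\beta+3\eta$. So the regular plan with shared values $\min(y,\omega(\beta))$ differs from the given plan by at most $5\eta$ in every coordinate.

Multiply all guards by five times the total length of the working tests. Passing to the regular plan then never increases the total value, so $F(\beta)=\min\Phi$. Apply Lemma 3.1(a). Since $\omega(0)=0$, we have $F(0)=0$ and $w^{RR}=w(0)=C$. Hence $\Gamma=-F$. ∎

Call a function on $[0,1]$ *piecewise rational* if $[0,1]$ is a finite union of closed intervals on each of which it equals some $p/q$. Here $p,q$ are integer polynomials and $q>0$ on the interval. Such a function is continuous, and even Lipschitz.

**Theorem 4.2:** For a function $\Gamma:[0,1]\to\mathbb R$ the following are equivalent.

(i) It is the gain curve of an uncapacitated instance with rational data, for some polytope and direction.

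(ii) It is nonnegative and piecewise rational, and $\Gamma(0)=\Gamma(1)=0$.

(iii) It is the gain curve of an elementary instance.

*Proof:* Clearly (iii) implies (i).

Assume (i), and let $\beta$ range over a closed interval between consecutive values of $s(t)$ at extreme points of $D$. Each side of the hyperplane is the convex hull of finitely many points that depend affinely on $\beta$. These are fixed extreme points of $D$, and intersections of the hyperplane with segments joining two extreme points.

Thus $w(\beta)$ is the minimum, over the fixed compact set of pairs of routings, of a jointly continuous function. So $w$ is continuous. It is also the value of a linear program with nonnegative variables and coefficients affine in $\beta$. The optimum is attained at a vertex, so by Cramer's rule it always equals one of finitely many rational functions with rational coefficients. By continuity, $w$ can pass from one of them to another only at finitely many points. Being bounded, it has no poles. Together with Section II-A this proves (ii).

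Assume (ii). The function $\varphi=\Gamma/\omega$ extends to a nonnegative piecewise rational function on $[0,1]$, because $\Gamma$ vanishes at both ends. After we merge pieces that carry the same rational function, every breakpoint $b$ is algebraic, since two different rational functions agree there.

Choose disjoint intervals $[b^-,b^+]\subset[0,1]$ with rational ends and $b^-<b<b^+$, such that $b$ is the only root of its minimal polynomial in $[b^-,b^+]$. Subdivide the pieces at the points $b^\pm$. Each piece $S$ is now defined by at most three integer polynomial inequalities $P(\beta)\le0$, $P\in\mathcal P_S$. Two are linear, and the third, if present, is a signed multiple of a minimal polynomial.

The sum $\sum_PP(\beta)_+$ vanishes exactly on $S$. It grows at least linearly at both ends of $S$, because the roots there are simple. By compactness there is $\kappa>0$ with
$$\sum_{P\in\mathcal P_S}P(\beta)_+\ge\kappa\operatorname{dist}(\beta,S)\qquad(0\le\beta\le1).\tag{7}$$

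Write $\varphi=p_S/q_S$ on $S$, and fix a positive integer $B\ge\max\varphi$. Take variables $\sigma,\theta_S,y_S\in[0,1]$, the form $\ell_0=B\sum_Sy_S$, and the forms
$$\sum_S\theta_S-\sigma,\qquad y_S-\theta_S,\qquad Bq_S(\beta)y_S-p_S(\beta)\theta_S,\qquad P(\beta)\theta_S\quad(P\in\mathcal P_S).\tag{8}$$
Let $\eta$ be the sum of the positive parts of the forms (8). In the following estimates the implied constants do not depend on $\beta$ or on the variables.

Fix $S$, let $\beta'$ be its point nearest to $\beta$, and put $\rho=|\beta-\beta'|$. By (7), $\rho\theta_S=O(\eta)$. Since $y_S\le\theta_S+\eta$, also $\rho y_S=O(\eta)$. Hence
$$Bq_S(\beta')y_S-p_S(\beta')\theta_S\le O(\eta).$$
Dividing by $q_S(\beta')$ and using that $\varphi$ is Lipschitz, we get $By_S\le\varphi(\beta)\theta_S+O(\eta)$. Summing over $S$ gives $\ell_0\le\varphi(\beta)+\Lambda\eta$ for some positive integer $\Lambda$.

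The values $\ell_0=\varphi(\beta)$ and $\eta=0$ are attained. Choose a piece $S\ni\beta$, put $\sigma=\theta_S=1$ and $y_S=\varphi(\beta)/B$, and set all other variables to zero. Lemma 4.1, applied to $\ell_0$ and the forms (8) multiplied by $\Lambda$, now gives the gain curve $\omega\varphi=\Gamma$. ∎

In particular, the gain may have any finite number of isolated peaks, and any algebraic number in $(0,1)$ may be the only optimal threshold. Without sharing, the gain curve of a segment is always concave [1, Corollary 5.8].

## V. EXISTENCE OF A POSITIVE GAIN

We now encode a truth assignment in a single threshold. The encoding rests on the function $\psi(g)=g(1-g)$ and the identities
$$\psi(g)=\psi(1-g),\qquad 25\,\psi(g/5)=4g+\psi(g).\tag{9}$$

**Theorem 5.1:** For uncapacitated instances in which $D$ is a segment, it is NP-complete to decide whether $\Gamma(\beta)>0$ for some $\beta$. The problem remains NP-complete for elementary instances.

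*Proof:* For fixed $\beta$ the problem is a linear program of polynomial size in arc flows. As a certificate, guess the square subsystem that defines an optimal vertex. Cramer's rule expresses this vertex by polynomials in $\beta$, which can be computed by interpolation. Nonsingularity, feasibility and cost below $w^{RR}$ are then sign conditions in one real variable. Their solvability is decidable in polynomial time [18]. So the problem is in NP.

For hardness, take a 3-CNF formula in $n$ variables and put $N=5n+5$. Use variables $\sigma$, $g_1,\dots,g_n$, $h_1,\dots,h_n$ and $y_0,\dots,y_N$ in $[0,1]$. Let $g_{n+1}$ stand for $\sigma$, and $h_{n+1}$ for $0$. The $i$th positive literal is represented by $g_i$, and its negation by $\sigma-g_i$. Consider the homogeneous system
$$
\begin{aligned}
&g_1=\beta\sigma,\qquad h_1=\beta(\sigma-g_1),\\
&g_{i+1}\le5g_i,\qquad g_{i+1}\le5(\sigma-g_i),\qquad 25h_i=4g_{i+1}+h_{i+1}&&(1\le i\le n),\\
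&5\cdot(\text{sum of the literals of a clause})\ge4\sigma&&(\text{every clause}),\\
&y_0\le\sigma,\qquad 2y_{i+1}\le y_i&&(0\le i<N).
\end{aligned}
$$
Let $\eta$ be the sum of the violations of all these constraints. Lemma 4.1 gives, in polynomial time, an elementary instance with $\Gamma(\beta)=\omega(\beta)\max(y_N-2\eta)$.

Suppose the formula is satisfiable. Put $\sigma=1$ and work backwards from $g_{n+1}=1$. Let $g_i=1-g_{i+1}/5$ if variable $i$ is true, and $g_i=g_{i+1}/5$ otherwise. Put $h_i=\psi(g_i)$, $y_i=2^{-i}$ and $\beta=g_1\in(0,1)$. True literals have value at least $4/5$, so by (9) all constraints hold. Thus $\Gamma(\beta)>0$.

Conversely, suppose $y_N>2\eta$ for some $\beta$. Induction gives $y_N\le2^{-N}\sigma+\eta$. Hence $\sigma>0$ and $\rho:=\eta/\sigma<2^{-N}$. Divide all variables by $\sigma$. Each constraint is now violated by at most $\rho$, and $0\le g_i\le1+\rho/5$. Define
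$$m_i=\min(g_i,1-g_i),\qquad\varepsilon_i=\psi(m_i)-\psi(g_{i+1}/5),\qquad d_i=\psi(g_i)-h_i .$$

We have $(g_{i+1}-\rho)/5\le m_i\le1/2$, and the slope of $\psi$ on $[-1/2,1/2]$ lies between 0 and 2. So $\varepsilon_i\ge-\rho$. By (9),
$$25d_i\ge25\varepsilon_i+d_{i+1}-\rho,\qquad d_{n+1}=0 .$$
The first two equations of the system give $d_1\le(g_1-\beta)(1-g_1)+\rho\le2\rho$. Combining these inequalities,
$$\sum_{i=1}^n25^{1-i}(\varepsilon_i+\rho)\le2\rho+\tfrac{26}{24}\rho\le4\rho .$$
All summands are nonnegative, so $\varepsilon_i+\rho\le4\cdot25^{n-1}\rho<2^{-8}$.

If $m_i\ge1/4$, then $\varepsilon_i+\rho\ge\psi(1/4)-\psi(1/5)=11/400$, a contradiction. Hence every $m_i<1/4$. Declare variable $i$ true when $g_i>1/2$. False literals then have value below $1/4$, while every clause has sum at least $4/5-\rho/5>3/4$. The formula is satisfied. ∎

**Corollary 5.2:** Unless P = NP, no polynomial algorithm solves Identical-Reservation-Problem exactly, even for $k=1$ and elementary instances. Nor can one always return a threshold that achieves a positive fraction of the best gain.

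*Proof:* The gain of a given rational threshold can be computed by linear programming, so either algorithm would decide the problem of Theorem 5.1. ∎

The gains in this reduction are exponentially small. The corollary therefore does not exclude good approximations of the total cost.

## VI. MANY PARALLEL HYPERPLANES

A *window* is a closed interval $[\gamma,\gamma']\subset(0,1)$ with rational ends. If it contains no threshold, then some $I_j$ contains both a time before $\gamma$ and a time after $\gamma'$. We say that this $I_j$ *spans* the window. Tests with rational coefficients are scaled to integers without further mention.

### A. Sets of optimal thresholds

For a window $[\gamma,\gamma']$ and shared variables $p,q$, a *multiplier* consists of private variables $p^\pm,q^\pm$, the equations $p=p^-+p^+$ and $q=q^-+q^+$, and the four anchored tests
$$(\gamma-s)(p^++q^+),\quad(s-\gamma')(p^-+q^-),\quad sq^--(1-s)p^-,\quad(1-s)p^+-sq^+ .$$

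**Lemma 6.1:** If $p=q=0$, the multiplier can always be passed. If $p+q>0$, it can be passed only if its window contains a threshold. If $\beta_j$ is in the window and no other threshold is, it can be passed exactly when $p=\beta_j(p+q)$.

*Proof:* In the first case set the private variables to zero. An interval that spans the window forces all four of them to vanish, which proves the second statement.

In the third case $I_{j-1}$ contains a time before $\gamma$, so $(p^-,q^-)=(p,q)$ in $z^{j-1}$. The third test gives $\beta_jq\le(1-\beta_j)p$. Symmetrically, $z^j$ gives the reverse inequality. Conversely, if equality holds, use $(p^-,q^-)=(p,q)$ before $\beta_j$ and $(p^+,q^+)=(p,q)$ after it, with the other two variables zero. ∎

**Theorem 6.2:** Let $S$ be a nonempty compact subset of $\{0<\beta_1<\dots<\beta_k<1\}$. Assume that $S$ is a finite union of sets defined by finitely many non-strict polynomial inequalities with integer coefficients. Then $S$ is the set of optimal threshold vectors of some elementary instance.

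*Proof:* Cover $S$ by finitely many boxes $W_1\times\dots\times W_k$, each formed by disjoint windows in increasing order. Then $S$ is a finite union of pieces
$$S_i=\{\beta\in W_1^i\times\dots\times W_k^i:\ P(\beta)\le0\ \ \forall P\in\mathcal P_i\}.$$

For piece $i$ take the monomials $1,\beta_1,\dots,\beta_k$, those occurring in $\mathcal P_i$, and all their divisors. Give each such monomial $\mu$ a shared variable $y_{i,\mu}$, and write $\theta_i=y_{i,1}$. For $\mu\ne1$ fix a factorization $\mu=\beta_j\mu'$. Add a multiplier for $W_j^i$ with $p=y_{i,\mu}$ and a new shared variable $q$, and impose $p+q=y_{i,\mu'}$.

For every $P\in\mathcal P_i$ impose the linear inequality obtained from $P\le0$ by replacing each $\mu$ with $y_{i,\mu}$. Finally impose $\sum_i\theta_i=1$. All tests are anchored.

If $\beta\in S_i$, put $y_{i,\mu}=\mu(\beta)$ and set the variables of all other pieces to zero. By Lemma 6.1 this extends to a plan that passes all tests.

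Conversely, suppose a plan passes all tests, and choose $i$ with $\theta_i>0$. The multipliers for $\mu=\beta_1,\dots,\beta_k$ force a threshold into each of the $k$ disjoint windows of piece $i$. So $\beta_j$ is the only threshold in $W_j^i$. By induction on the degree, Lemma 6.1 gives $y_{i,\mu}=\theta_i\mu(\beta)$. Hence $\beta\in S_i$.

By Lemma 3.1(b), $w(\beta)\ge C$, with equality exactly on $S$. ∎

**Corollary 6.3:** Given an elementary instance, a number $k$ in unary and an integer $C$, it is ∃R-complete to decide whether $\min_\beta w(\beta)\le C$.

*Proof:* In arc flows and thresholds, the question is a system of quadratic inequalities of polynomial size. So it belongs to ∃R.

It is ∃R-complete to decide whether equations of the forms $\xi_a=1$, $\xi_a+\xi_b=\xi_c$ and $\xi_a\xi_b=1$ have a solution in $[1/2,2]^k$ [19]. Take the windows
$$W_j=\Big[\frac{2j-1}{2k+1},\frac{2j}{2k+1}\Big],$$
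and substitute for $\xi_j$ the increasing affine function of $\beta_j$ that maps $W_j$ onto $[1/2,2]$. After clearing denominators, we have one piece defined by polynomials of degree at most two with polynomially bounded coefficients. The construction of Theorem 6.2 therefore has polynomial size. Its optimal cost is $C$ if the piece is nonempty, and larger otherwise. ∎

### B. Finite capacities

With capacities, the difficulty is no longer confined to small differences in cost. We use the following problem. Given families of subsets of a finite set, choose one subset from each family so that their union is smallest. This is the minimum monotone satisfying assignment problem of depth three. For every fixed $\epsilon>0$, it is NP-hard to approximate within $2^{(\log N)^{1-\epsilon}}$, where $N$ is the input size [20].

**Theorem 6.4:** Let finite capacities be allowed and let $k$ be part of the input. For every fixed $\epsilon>0$, it is NP-hard to approximate $\min_\beta w(\beta)$ within $2^{(\log N)^{1-\epsilon}}$, where $N$ is the input size. This holds even if $D$ is a segment joining two 0/1 matrices.

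*Proof:* Use the network of Section III with all variables private. Give capacity 1 to the arcs $e_i^\pm$ and to the taps, and capacity $L$ to the meters. Reset all costs to zero.

By (1), a routing that is feasible on an interval of positive length has $u=v=h=:z$. By (2) and the meter capacities, $z$ passes all tests on that interval. Conversely, every such $z$ gives a feasible routing. Take a variable $z_e$ for each element $e$ of the ground set, and put cost 1 on one arc of the rail that carries $h_e$.

For a family of $m$ subsets, lay out a block of $2m-1$ consecutive windows of equal length,
$$X_1,Y_1,X_2,\dots,Y_{m-1},X_m,$$
in which neighbors share an endpoint. Different blocks are disjoint. Let $k$ be the total number of $Y$-windows.

Give every window $[\gamma,\gamma']$ two variables $\theta^-,\theta^+$ and the tests $(1-\theta^-)(\gamma-s)$ and $(1-\theta^+)(s-\gamma')$. An interval spanning the window must have $\theta^-=\theta^+=1$. If the window contains a threshold, we can use $(\theta^-,\theta^+)=(1,0)$ before that threshold and $(0,1)$ after it.

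For each $Y$-window impose $\theta^-+\theta^+\le1$. For $X_j$ impose $\theta^-+\theta^+-1\le z_e$ for all elements $e$ of the $j$th subset of its family.

In a feasible solution each of the $k$ disjoint $Y$-windows contains a threshold. So a block has exactly $m-1$ thresholds, and one of its $m$ disjoint $X$-windows is spanned. All elements of the corresponding subset are then paid for. The cost is thus at least the size of a union with one subset from each family.

Conversely, suppose subset $j$ of a family is chosen. Place the threshold of $Y_i$ at its left end for $i<j$ and at its right end for $i\ge j$. Only $X_j$ is left without a threshold in this block, and we set its two variables to 1. Put $z_e=1$ on the union of the chosen subsets and $z_e=0$ elsewhere. This solution is feasible, and its cost is the size of that union.

The two optima therefore coincide. The reduction has polynomial size, and this change of $N$ is absorbed by a change of $\epsilon$. ∎

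## VII. CONCLUSIONS

We determined all gain curves of uncapacitated directed networks with rational data, shared capacity and identical reservation vectors. Two traffic matrices suffice to produce each of them, so the convexity available without sharing has no counterpart in this model. With two matrices it is already NP-complete to decide whether one switch is useful, and the problem with many switches is ∃R-complete.

Our constructions use directed arcs and an unbounded number of commodities. We do not know whether the same curves occur in undirected networks, or whether the problem stays hard with a fixed number of commodities.
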